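# Stein's phenomenon for non-negative linear density estimators: critical dimensions for first-order admissibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare non-negative linear density estimators by the leading term of the mean integrated squared error (MISE), at bandwidths of optimal order. Within this class, Epanechnikov's estimator on $\mathbb R^d$ can be improved uniformly over smooth compactly supported densities if and only if $d\ge4$. If the competitor must also integrate to one, the condition becomes $d\ge5$. The improvements come from a James–Stein shift of the evaluation point or of the data. We also study the weighted log-normal (LN) kernel estimator on $[0,\infty)^d$, $d\ge2$, among estimators whose MISE expansion has the same Gaussian form. Its product version is first-order admissible if and only if some weight is at most $-5/4$. If all weights equal $-5/4$, it is first-order admissible for every correlation.

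Keywords: nonparametric density estimation; admissibility; James–Stein shrinkage; Epanechnikov kernel; asymmetric kernel

MSC: 62G07; 62G20; 62C15

## 1. Introduction

Among kernel density estimators (Rosenblatt (1956)) with a non-negative kernel, that of Epanechnikov (1969) minimizes the leading term of the MISE (see, e.g., Wand and Jones (1995)). Cline (1988) characterized the kernels that are admissible over all densities and sample sizes. Both results allow only competitors that use the same kernel at every location.

Asymmetric kernel estimators give up this invariance; see Chen (2000), Bouezmarni and Rombouts (2010), Kakizawa (2022) and, for minimax rates, Ouimet (2026). Hoffmann and Jones (2015) described them by a location-dependent bandwidth and shift. In the weighted LN kernel, a weight $\nu$ shifts the kernel without changing the leading variance. Igarashi (2016a) found that, for $d=1$, the single value $\nu=-5/4$ is best for every sufficiently regular density. Igarashi (2016b) introduced a multivariate version with a correlation parameter $\rho$, and observed in simulations that the best parameters depend on the density. This raises a general question: when can a fixed modification of a non-negative kernel lower the leading term of the MISE for all densities at once?

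Shifts estimated from the sample are known to reduce bias (Samiuddin and El-Sayyad (1990), Jones (1991), Choi and Hall (1999)), but they make the estimator nonlinear. Signed kernels can make the leading term arbitrarily small at a fixed density (Tsybakov (2009, Section 1.2.4)). Muandet et al. (2016) studied Stein-type shrinkage for the kernel mean, which is a smoothed version of the density. These results do not address the question for non-negative linear estimators.

We show that the answer depends on the dimension, as it does for a normal mean (James and Stein (1961), Brown (1971)) and for loss estimation (Johnstone (1988)). For $d\ge4$, a James–Stein shift improves the leading term of every standard non-negative kernel estimator. For $d\le3$, no sequence of non-negative linear estimators, however irregular, improves uniformly on that of Epanechnikov's estimator. Section 2 states these results and their counterparts for the weighted LN kernel. Section 3 gives the size of the gain for a normal density.

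## 2. First-order admissibility of non-negative kernel estimators

Let $X_1,\dots,X_n$ be a random sample from a $d$-variate density $f$. A *non-negative linear estimator* is a sequence

$$\tilde f(x)=\frac1n\sum_{i=1}^nK_n(x,X_i),$$

where the $K_n\ge0$ are arbitrary non-random measurable functions. It is *bona fide* if $\int K_n(x,s)\,dx=1$ for all $s$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product, and $MISE[\tilde f]=E\|\tilde f-f\|^2$.

Given a class of densities, $\tilde f$ *dominates* $\hat f$ if $MISE[\tilde f]/MISE[\hat f]$ has upper limit at most one at every density in the class, and lower limit less than one at some density in it. An estimator is *first-order admissible* in a class of estimators if no member dominates it.

### 2.1. Standard kernels on $\mathbb R^d$

Here domination refers to the class $\mathcal F$ of densities in $C_c^\infty(\mathbb R^d)$. We use the following assumptions.

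- A1. $f$ belongs to the Sobolev space $H^2(\mathbb R^d)$.
- A2. $K$ is a square integrable probability density with mean zero and covariance matrix $I$.
- A3. $h=h(n)>0$ satisfies $4/(nh^{d+4})\to\tau\in(0,\infty)$.

Other covariance matrices are covered by a linear change of coordinates. Put $K_h=h^{-d}K(\cdot/h)$ and $\delta=h^2/2$. The standard estimator $\hat f(x)=n^{-1}\sum_iK_h(x-X_i)$ satisfies

$$MISE[\hat f]=\delta^2\{\|\Delta f\|^2+\tau\|K\|^2+o(1)\}.\tag{1}$$

For $\alpha>0$, define the James–Stein map and two shifted estimators by

$$\Phi(x)=\Big(1-\frac{\alpha\delta}{|x|^2+h}\Big)x,\qquad \hat f^{(1)}(x)=\hat f(\Phi(x)),\qquad \hat f^{(2)}(x)=\frac1n\sum_{i=1}^nK_h(x-\Phi(X_i)).$$

Both are non-negative and linear, and $\hat f^{(2)}$ is bona fide. Write $r=|x|$, let $\partial_rf$ and $\nabla_Tf$ be the radial derivative and the tangential part of the gradient, and put $Qf=\operatorname{div}(xf/r^2)$.

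**Theorem 1** *Assume A1–A3.*

*(i) If $d\ge4$ and $0<\alpha<d$, then*

$$\lim_{n\to\infty}\frac{MISE[\hat f]-MISE[\hat f^{(1)}]}{\delta^2}=\alpha(d-\alpha)\Big\|\frac{\partial_rf}r\Big\|^2+\alpha(d-4)\Big\|\frac{\nabla_Tf}r\Big\|^2>0.$$

*(ii) If $d\ge5$ and $0<\alpha<d-4$, then*

$$\lim_{n\to\infty}\frac{MISE[\hat f]-MISE[\hat f^{(2)}]}{\delta^2}=\alpha(d-4-\alpha)\|Qf\|^2+\alpha d\Big\|\frac{\nabla_Tf}r\Big\|^2>0.$$

*In case (ii), there is also $h_0=h_0(f,K,\alpha)>0$ such that, for all $h<h_0$ and all $n\ge1$, both the integrated squared bias and the integrated variance of $\hat f^{(2)}$ are smaller than those of $\hat f$.*

Since $\tau$ is arbitrary, the gain remains when $\hat f$ uses the bandwidth that is asymptotically optimal for $f$. The next theorem shows that neither dimension can be lowered.

**Theorem 2** *Assume A3, and let $K(z)\propto(d+4-|z|^2)_+$ be the Epanechnikov kernel. Let $\tilde f$ be a non-negative linear estimator such that*

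$$\limsup_{n\to\infty}\frac{MISE[\tilde f]}{MISE[\hat f]}\le1\quad\text{for every }f\in\mathcal F.$$

*If $d\le3$, or if $d=4$ and $\tilde f$ is bona fide, then this ratio tends to one for every $f\in\mathcal F$.*

**Corollary** *Under A3, Epanechnikov's estimator is first-order admissible among non-negative linear estimators if and only if $d\le3$, and among bona fide ones if and only if $d\le4$.*

### 2.2. Weighted LN kernels on the orthant

Let $O=[0,\infty)^d$, with interior $O^\circ$. Domination now refers to the class $\mathcal F_+$ of densities on $O$ that are restrictions of functions in $C_c^\infty(\mathbb R^d)$. They need not vanish on the boundary.

Let $R$ have unit diagonal and off-diagonal entries $\rho\in(-1/(d-1),1)$, and let $\nu\in\mathbb R^d$. The estimator $\hat f_{b,\rho,\nu}$ of Igarashi (2016b) takes $K_n(x,\cdot)$ to be the density of $(e^{Z_1},\dots,e^{Z_d})$. Here $Z$ is normal with correlation matrix $R$, variances $\sigma_j^2=\log\{1+b/(x_j+b)\}$ and means $\log(x_j+b)+\nu_j\sigma_j^2$. Put

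$$\mathcal L=\operatorname{tr}(\Sigma\nabla^2)+\theta\cdot\nabla,\qquad\Sigma_{jk}(x)=R_{jk}(x_jx_k)^{1/2},\qquad\theta_j=2\nu_j+3.$$

The proof of Theorem 2 of that paper shows that, for $f\in\mathcal F_+$ and $b\to0$,

$$\Big\|\frac2bBias[\hat f_{b,\rho,\nu}]-\mathcal Lf\Big\|\to0,\qquad n(4\pi b)^{d/2}\int_OV[\hat f_{b,\rho,\nu}]\to\int_Of(\det\Sigma)^{-1/2}.\tag{2}$$

Neither quantity depends on $n$. We replace A3 by

- A4. $b=b(n)>0$ satisfies $4/\{nb^2(4\pi b)^{d/2}\}\to\tau\in(0,\infty)$.

Let $\mathcal G$ be the class of non-negative linear estimators such that, for all $f\in\mathcal F_+$,

$$\frac4{b^2}MISE[\tilde f]\to\tilde{\mathcal R}(f)=\|\tilde{\mathcal L}f\|^2+\tau\int_Of(\det\tilde\Sigma)^{-1/2}$$

for some operator $\tilde{\mathcal L}=\operatorname{tr}(\tilde\Sigma(x)\nabla^2)+\tilde\theta(x)\cdot\nabla+\tilde c(x)$. We require $\tilde\Sigma$ to be positive definite a.e., and all coefficients to be square integrable on bounded sets. This class keeps the variance constant of the Gaussian shape, but lets the bandwidths, correlations, weights and kernel mass depend on $x$. By (2), it contains $\hat f_{b,\rho,\nu}$, whose limit we denote by $\mathcal R(f)$.

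**Theorem 3** *Assume A4 and $d\ge2$.*

*(i) If $\nu_1=\dots=\nu_d=-5/4$, then $\hat f_{b,\rho,\nu}$ is first-order admissible in $\mathcal G$ for every $\rho$.*

*(ii) The product kernel estimator $\hat f_{b,0,\nu}$ is first-order admissible in $\mathcal G$ if and only if $\min_j\nu_j\le-5/4$. Otherwise, some member of $\mathcal G$ has $\tilde{\mathcal R}(f)<\mathcal R(f)$ for every $f\in\mathcal F_+$.*

The multivariate gamma kernel estimator has the same leading MISE as the case $\rho=0$, $\nu_j=-1/2$ (Igarashi (2016b)). It is therefore dominated for every $d\ge2$.

## 3. Numerical illustration

Let $f$ be the standard normal density. Then $\Delta f=(r^2-d)f$, $\partial_rf/r=-f$ and $Qf=\{(d-2)r^{-2}-1\}f$. Under the weight $f^2/\|f\|^2$, $r^2$ has the gamma distribution with shape $d/2$ and unit scale. Hence

$$\|\Delta f\|^2=\frac{d(d+2)}4\|f\|^2,\qquad\|Qf\|^2=\frac{d+4}{d-4}\|f\|^2.$$

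With $\alpha=d/2$, $\hat f^{(1)}$ multiplies the leading integrated squared bias by $2/(d+2)$. With $\alpha=(d-4)/2$, $\hat f^{(2)}$ multiplies it by $2(d+8)/\{d(d+2)\}$. When each estimator uses its optimal bandwidth, a factor $p$ in this term is asymptotically equivalent to a factor $p^{-d/4}$ in the sample size.

Table 1: Asymptotic factor by which $n$ must be multiplied for $\hat f$ to match the shifted estimator.

| $d$ | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|
| $\hat f^{(1)}$ | 3.00 | 4.79 | 8.00 | 25.0 | 88.2 |
| $\hat f^{(2)}$ | – | 1.45 | 2.24 | 6.25 | 20.3 |

This example is favourable, because the density is centred at the shrinkage point. As the centre moves away, the gain tends to zero but stays positive.

Theorem 3 agrees with the bivariate simulations of Igarashi (2016b) at $\rho=0$. The inadmissible weights $0$ and $-1/2$ were the two worst in all three examples, while each of the admissible weights $-5/4$ and $-3/2$ was best in at least one.

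## 4. Conclusion

For non-negative linear estimators, the first-order optimality of Epanechnikov's estimator does not rely on translation invariance when $d\le3$, and fails without it when $d\ge4$. Requiring unit mass moves the threshold to five. On the orthant, the best univariate weight $-5/4$ becomes the exact boundary of admissibility in $\mathcal G$ for product LN kernels.

These comparisons are made at each fixed density as the bandwidth tends to zero. We do not claim domination over all densities at one fixed bandwidth. The case $\rho\ne0$ with weights other than $-5/4$ is not classified here.

## Appendix. Proofs of Theorems 1–3

For a unit vector $e$, we write $u_e=e\cdot u$ and $\partial_e=e\cdot\nabla$. We first establish four lemmas. The identities in Lemma A.1 are instances of the factorizations used for Rellich inequalities (see Gesztesy and Littlejohn (2017)).

**Lemma A.1** *Let $f\in H^2(\mathbb R^d)$. For $d\ge4$ and $d\ge5$, respectively,*

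$$\|\Delta f-\alpha\partial_rf/r\|^2=\|\Delta f\|^2-\alpha(d-\alpha)\|\partial_rf/r\|^2-\alpha(d-4)\|\nabla_Tf/r\|^2,$$

$$\|\Delta f+\alpha Qf\|^2=\|\Delta f\|^2-\alpha(d-4-\alpha)\|Qf\|^2-\alpha d\|\nabla_Tf/r\|^2.$$

**Proof** Hardy's inequality gives $\|\nabla f/r\|\le C\|f\|_{H^2}$ for $d\ge3$, and Rellich's gives $\|f/r^2\|\le C\|f\|_{H^2}$ for $d\ge5$. We may therefore take $f\in C_c^\infty$. Put $I_1=\|\partial_rf/r\|^2$, $I_2=\|\nabla_Tf/r\|^2$ and $I_3=\|f/r^2\|^2$. With $v=x/r^2$, integration by parts gives

$$2\langle\Delta f,v\cdot\nabla f\rangle=\int\{(\operatorname{div}v)|\nabla f|^2-2\nabla f'(Dv)\nabla f\}=dI_1+(d-4)I_2,$$

which proves the first identity. For $d\ge5$, it also gives

$$\langle\Delta f,f/r^2\rangle=-I_1-I_2-(d-4)I_3,\qquad2\langle\partial_rf/r,f/r^2\rangle=-(d-4)I_3.$$

Since $Qf=\partial_rf/r+(d-2)f/r^2$, we get $\|Qf\|^2=I_1+2(d-2)I_3$ and $2\langle\Delta f,Qf\rangle=-(d-4)\|Qf\|^2-dI_2$. $\square$

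**Lemma A.2** *Let $u\in L^2_{loc}(\mathbb R^d;\mathbb R^d)$ and $0\le q\in L^1_{loc}(\mathbb R^d)$ satisfy, as distributions,*

$$\operatorname{div}u-2\partial_eu_e\ge u_e^2+2q\quad\text{for every unit vector }e.\tag{A.1}$$

*If $d\le3$, or if $d=4$ and $\operatorname{div}u\le q$, then $u=0$ and $q=0$.*

**Proof** By Jensen's inequality, mollification preserves the hypotheses, so we may take $u$ and $q$ smooth. It suffices to show $u=0$. Summing (A.1) over an orthonormal basis gives an inequality of the type in Stein (1981):

$$(d-2)\operatorname{div}u\ge|u|^2+2dq.$$

This settles $d=2$ and $d=4$. For $d=1$ it gives $-u'\ge u^2$, and a non-zero solution would blow up at a finite point.

Let $d=3$. Adding (A.1) for two orthonormal vectors perpendicular to $e$ gives $\partial_eu_e\ge0$. Hence the mean $m(r)$ of the radial component of $u$ over $|x|=r$ is non-decreasing. The flux $F(r)=4\pi r^2m(r)=\int_{|x|\le r}\operatorname{div}u$ is non-negative, and

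$$F'(r)\ge\int_{|x|=r}|u|^2\ge\frac{F(r)^2}{4\pi r^2}.$$

If $F(r)>0$, integrating $F'/F^2$ over $(r,\infty)$ gives $F(r)\le4\pi r$. Thus $0\le m(r)\le1/r$, and monotonicity forces $m=0$. So $F=0$ and $u=0$. $\square$

The next two lemmas concern the orthant. Fix $\chi\in C_c^\infty((-1,1)^d)$ with $0\le\chi\le1$ and $\chi=1$ near the origin, and put $\chi_T=\chi(\cdot/T)$.

**Lemma A.3** *Let $\{\omega_s\}$ be positive smooth functions on $O^\circ$, indexed by an open subset of a Euclidean space, with $\omega_s(x)$ and $\nabla\omega_s(x)$ continuous in $s$. Suppose that each $\omega=\omega_s$ satisfies:*

*(a) $\mathcal L\omega=0$;*

*(b) on bounded sets, $\omega=O(1)$, $\partial_j^i\omega=O(x_j^{1/2-i})$ for $i=1,2$, and $\rho\,\partial_j\partial_k\omega=O((x_jx_k)^{-1/2})$ for $j\ne k$;*

*(c) $\|\mathcal L(\chi_T\omega)\|=O(1)$ as $T\to\infty$.*

*Suppose also that:*

*(d) at each $x\in O^\circ$, if $u\cdot\nabla\omega_s(x)+c\,\omega_s(x)=0$ for all $s$, then $(u,c)=0$.*

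*Then $\tilde{\mathcal R}\le\mathcal R$ on $\mathcal F_+$ implies $\tilde{\mathcal L}=\mathcal L$.*

**Proof** Let $\mathcal C$ be the set of limits $g$, in $C^2_{loc}(O^\circ)$, of non-negative multiples $f_m$ of members of $\mathcal F_+$ such that $\mathcal Lf_m\to\mathcal Lg$ in $L^2$. This set is convex. If $g_m\in\mathcal C$, $g_m\to g$ in $C^2_{loc}(O^\circ)$ and $\|\mathcal Lg_m\|$ is bounded, then $\mathcal Lg_m\to\mathcal Lg$ weakly. Mazur's lemma then gives $g\in\mathcal C$.

Put $\omega^\varepsilon=\omega(\cdot+\varepsilon\iota)$, where $\iota=(1,\dots,1)'$. By (a),

$$\mathcal L\omega^\varepsilon(x)=\operatorname{tr}[\{\Sigma(x)-\Sigma(x+\varepsilon\iota)\}\nabla^2\omega^\varepsilon(x)].$$

By (b), this is $O(1+\sum_j\varepsilon(x_j+\varepsilon)^{-3/2})$ on bounded sets, so it is bounded in $L^2$ there as $\varepsilon\to0$. The other terms of $\mathcal L(\chi_T\omega^\varepsilon)$ are uniformly bounded. Hence $\chi_T\omega\in\mathcal C$, and (c) gives $\omega\in\mathcal C$.

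Now suppose $\tilde{\mathcal R}\le\mathcal R$. Use densities proportional to $g\{1+\cos(te\cdot x)\}$, with $0\le g\in C_c^\infty(O^\circ)$, divide by $t^4$ and let $t\to\infty$. This gives $\int g^2(e'\tilde\Sigma e)^2\le\int g^2(e'\Sigma e)^2$, so $\tilde\Sigma\le\Sigma$ a.e. Thus $v=(\det\tilde\Sigma)^{-1/2}-(\det\Sigma)^{-1/2}\ge0$. For a sequence $f_m$ approximating $\omega$,

$$\|\tilde{\mathcal L}f_m\|^2+\tau\int f_m\int vf_m\le\|\mathcal Lf_m\|^2\to0.$$

Fatou's lemma gives $v=0$ and $\tilde{\mathcal L}\omega=0$ a.e. Therefore $\tilde\Sigma=\Sigma$ and $(\tilde\theta-\theta)\cdot\nabla\omega+\tilde c\,\omega=0$ a.e. Apply this to a countable dense set of $s$, and use (d). $\square$

**Lemma A.4** *Let $d\ge2$, $\rho=0$ and $\min_j\theta_j>1/2$. There is an operator $P=u\cdot\nabla+c$, with $c\ge0$ and coefficients square integrable on bounded subsets of $O$, such that*

$$2\langle\mathcal Lf,Pf\rangle+\|Pf\|^2\le0\quad\text{and}\quad Pf\ne0\qquad\text{for all }f\in\mathcal F_+.\tag{A.2}$$

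**Proof** *Case $d\ge3$.* The operator $\mathcal L$ generates $d$ independent rescaled squared Bessel processes. Their semigroup $S_t$ is Feller, its transition densities are positive on $O^\circ$, and the density started from the origin is

$$p_t(x)=\prod_j\frac{x_j^{\theta_j-1}e^{-x_j/t}}{\Gamma(\theta_j)t^{\theta_j}}$$

(Revuz and Yor (1999, Chapter XI)). Since $\theta_j>1/2$, we have $\|p_t\|=Ct^{-d/2}$ with $C<\infty$. Define

$$\psi=\int_1^\infty p_t\,dt\in L^2,\qquad\varphi=\int_0^\infty S_t\psi\,dt.$$

Then $\psi$ is positive and continuous on $O^\circ$, and $\int\psi S_tF\le\int\psi F$ for $F\ge0$. Since $\int p_1\varphi=\|\psi\|^2$, $\varphi$ is finite a.e. Replacing $\psi$ by a continuous compactly supported minorant shows that $\varphi$ is bounded away from zero on bounded sets. Take $u=0$ and $c=\psi/\varphi$, which is positive a.e.

Put $g=f/\varphi$. The inequality $2g(x)f(y)-g(x)^2\varphi(y)\le f(y)^2/\varphi(y)$ gives

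$$\int\psi(2gS_tf-g^2S_t\varphi)\le\int\psi S_t(f^2/\varphi)\le\int\psi f^2/\varphi=\int\psi(2gf-g^2\varphi).$$

Consequently,

$$2\int\psi g\,\frac{S_tf-f}t+\int\psi g^2\Big(\frac1t\int_0^tS_s\psi\,ds\Big)\le0.$$

As $t\to0$, $(S_tf-f)/t\to\mathcal Lf$ boundedly, and the last bracket has lower limit at least $\psi$ on $O^\circ$. Fatou's lemma gives (A.2).

*Case $d=2$ and $\max_j\theta_j\ge1$.* Put $\eta=\theta-\iota$, so that $\mathcal L=\sum_j\partial_jx_j\partial_j+\eta\cdot\nabla$. The quantity $2\langle\partial_jx_j\partial_jf,\partial_kf\rangle$ equals $\|\partial_jf\|^2$ if $k=j$, and $\int_{x_k=0}x_j(\partial_jf)^2\ge0$ otherwise. Hence, for a constant vector $v$ with positive entries,

$$2\langle\mathcal Lf,v\cdot\nabla f\rangle\ge\int\nabla f'M\nabla f,\qquad M=\operatorname{diag}(v)+\eta v'+v\eta'.$$

The $\eta_j$ exceed $-1/2$ and are not both negative. So $M$ is positive definite for $v_j=|\eta_j|$ if $\eta_1\eta_2\ne0$, and for $v=(\varepsilon,1)'$ with small $\varepsilon$ if, say, $\eta_1=0$. Scale $v$ down until $vv'\le M$, and take $P=-v\cdot\nabla$.

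*Case $d=2$ and $\max_j\theta_j<1$.* Use the coordinates $y_j=2\sqrt{x_j}$, and put $a_j=2\theta_j-1\in(0,1)$. Then $dx=w\,dy$ and $\mathcal L=m^{-1}\operatorname{div}(m\nabla)$, where $w=y_1y_2/4$ and $m=y_1^{a_1}y_2^{a_2}$. Define a vector field $v$ by

$$v_1+iv_2=\varepsilon e^{i\pi/4}\{e^{-i\pi/4}(y_1+iy_2)\}^{1-a_1-a_2},$$

and take $P=-(m/w)\,v\cdot\nabla_y$. Since $|1-a_1-a_2|<1$, both $v_1$ and $v_2$ exceed a fixed positive multiple of $|v|$. Also, $m|v|\le\varepsilon|y|$. For small $\varepsilon$, therefore,

$$\frac{m^2}w|v|^2\le\frac m{4w}(a_1v_1y_2+a_2v_2y_1)=v\cdot\nabla m.$$

The right side is integrable on bounded sets, which gives the required square integrability of the coefficients.

The Cauchy–Riemann equations give $Dv+Dv'=(\operatorname{div}v)I$, and $mv$ vanishes on the boundary. Integration by parts yields

$$2\langle\mathcal Lf,Pf\rangle=\int\{2m\nabla f'(Dv)\nabla f-\operatorname{div}(mv)|\nabla f|^2\}\,dy=-\int(v\cdot\nabla m)|\nabla f|^2\,dy\le-\|Pf\|^2.$$

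In both bivariate cases, $Pf=0$ would make $f$ constant along the integral curves of $v$. These run to infinity in $O^\circ$, so $f$ would vanish. $\square$

**Proof of Theorem 1** By Plancherel's theorem and dominated convergence, $(K_h*f-f)/\delta\to\Delta f$ in $L^2$. This gives (1).

Put $u_h(x)=\alpha x/(r^2+h)$ and $\Phi_t(x)=x-t\delta u_h(x)$ for $0\le t\le1$. We have $|u_h|\le\alpha/r$, and $Du_h$ has operator norm at most $\alpha/(r^2+h)$. For small $h$, each $\Phi_t$ is therefore a diffeomorphism with Jacobian $1+O(h)$ uniformly, and $|\Phi_t(x)|\le|x|$. Composition with $\Phi$ or $\Phi^{-1}$ is uniformly bounded on $L^2$ and converges strongly to the identity.

Since $|u_h(x)|\le\alpha/|\Phi_t(x)|$, the function

$$\frac{f\circ\Phi-f}\delta=-\int_0^1u_h\cdot(\nabla f)\circ\Phi_t\,dt$$

has norm at most $C\|\nabla f/r\|\le C'\|f\|_{H^2}$. It converges in $L^2$ to $-\alpha\partial_rf/r$ for $f\in C_c^\infty$, and hence for all $f\in H^2$. Thus

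$$\frac{Bias[\hat f^{(1)}]}\delta=\frac{(K_h*f-f)\circ\Phi}\delta+\frac{f\circ\Phi-f}\delta\to\Delta f-\alpha\frac{\partial_rf}r\quad\text{in }L^2.$$

A change of variables shows that the integrated variance is that of $\hat f$ times $1+O(h)$. Lemma A.1 gives the limit in (i).

For (ii), let $f_\Phi$ be the density of $\Phi(X_1)$. Then

$$(f_\Phi-f)\circ\Phi=f\{(\det D\Phi)^{-1}-1\}-(f\circ\Phi-f).$$

The expression in braces, divided by $\delta$, is bounded by $C/r^2$ and tends to $\alpha(d-2)/r^2$. Since $f/r^2\in L^2$, we get $(f_\Phi-f)/\delta\to\alpha Qf$ in $L^2$. Hence $Bias[\hat f^{(2)}]/\delta\to\Delta f+\alpha Qf$.

The integrated variance of $\hat f$ exceeds that of $\hat f^{(2)}$ by $n^{-1}$ times

$$\|K_h*f_\Phi\|^2-\|K_h*f\|^2=2\alpha\delta\langle f,Qf\rangle+o(\delta)=\alpha\delta(d-2)\|f/r\|^2+o(\delta).$$

With Lemma A.1, this gives the limit in (ii).

If $\partial_rf=0$ or $Qf=0$, then $f$ is homogeneous of degree $0$ or $2-d$, which is impossible for a density. So both limits are positive. The assertion about $h_0$ follows because the bias expansions and the last display do not involve $n$. $\square$

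**Proof of Theorem 2** Put $\kappa=\|K\|^2$, so that $K(z)=(\kappa/4)(d+4-|z|^2)_+$. Define

$$T_nf(x)=\int K_n(x,s)f(s)\,ds,\qquad L_n=\frac{T_n-I}\delta,\qquad k_n(s)=h^d\int K_n(x,s)^2\,dx.$$

For $f\in\mathcal F$ and large $n$,

$$MISE[\tilde f]=\delta^2\|L_nf\|^2+\frac1{nh^d}\int k_nf-\frac1n\|T_nf\|^2.$$

The hypothesis bounds $\|L_nf\|$, so the last term is $o(\delta^2)$, and

$$\limsup\Big\{\|L_nf\|^2+\tau\int k_nf\Big\}\le\|\Delta f\|^2+\tau\kappa.\tag{A.3}$$

It suffices to find, within any subsequence, a further one along which $L_nf\to\Delta f$ weakly and $\liminf\int k_nf\ge\kappa$ for all $f\in\mathcal F$.

*Step 1: the limiting bias operator.* The linear span of $\mathcal F$ is $C_c^\infty$, so $\limsup\|L_nf\|<\infty$ on $C_c^\infty$. On test functions supported in a fixed ball, $L_n$ is continuous into $L^2$ for large $n$. Indeed, $|T_nf|\le\|f\|_\infty T_n\zeta$ for any non-negative test function $\zeta$ equal to one on that ball. The Banach–Steinhaus theorem and a diagonal argument give a subsequence along which $L_nf\to Lf$ weakly for all $f\in C_c^\infty$.

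We represent $L$ in Lévy–Khintchine form (cf. Courrège (1966)). Let $B$ be an open ball, and take $\zeta\in C_c^\infty$ with $0\le\zeta\le1$ and $\zeta=1$ near $\bar B$. Write $z=s-x$. For $f\in C_c^\infty(B)$ and $x\in B$,

$$L_nf=c_nf+\beta_n\cdot\nabla f+\frac1\delta\int\{f(s)-f(x)-z\cdot\nabla f(x)\}\zeta(s)K_n(x,s)\,ds,$$

where $c_n=L_n\zeta$ and $\beta_n=\delta^{-1}\int z\zeta K_n\,ds$. The functions $c_n$, $\beta_n$ and $\delta^{-1}\int|z|^2\zeta K_n\,ds$ are bounded in $L^2(B)$. This is because they are combinations, with polynomial coefficients, of $L_n(\zeta p)$ for monomials $p$ of degree at most two.

In the variables $(x,|z|,z/|z|)$, the measures $\delta^{-1}|z|^2\zeta(s)K_n(x,s)\,dx\,ds$, $x\in B$, have bounded mass and live on a compact set. On that set, $\{f(s)-f(x)-z\cdot\nabla f(x)\}/|z|^2$ is continuous. Pass to weak limits. The limiting measure has an $x$-marginal with an $L^2$ density. Splitting it into its parts on $|z|=0$ and $|z|>0$, we obtain, a.e. on $B$,

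$$Lf=\operatorname{tr}(A\nabla^2f)+\beta\cdot\nabla f+cf+\int\{f(s)-f(x)-z\cdot\nabla f(x)\}N(x,ds).\tag{A.4}$$

Here $A(x)$ is positive semidefinite, $c=L\zeta$, and $N(x,\cdot)$ is a positive measure on $\operatorname{supp}\zeta\setminus\{x\}$. The functions $A$, $\beta$, $c$ and $\int|z|^2N(\cdot,ds)$ lie in $L^2(B)$. By construction, for $f\ge0$,

$$\lim_{\eta\downarrow0}\limsup_nh^{-2}\iint_{|z|\le\eta}f(s)|z|^2K_n\,dx\,ds=\int f\operatorname{tr}A.\tag{A.5}$$

A further diagonal argument makes this hold for a sequence of balls exhausting $\mathbb R^d$.

For $0\le g\in C_c^\infty(B)$ and a unit vector $e$, put $f_t=g\exp(ite\cdot x)$. Dominated convergence in (A.4) gives

$$t^{-2}\langle f_t,Lf_t\rangle\to-\int g^2e'Ae\qquad(t\to\infty).\tag{A.6}$$

In particular, $A$ does not depend on $B$.

*Step 2: a lower bound for the variance.* Let $f\in\mathcal F$ be supported in $B$. From $K_n^2\ge2K_nK_h(z)-K_h(z)^2$ and $K_n\ge0$, we get

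$$\int k_nf\ge\frac\kappa2\iint_{|z|\le\eta}f(s)\Big(d+4-\frac{|z|^2}{h^2}\Big)K_n\,dx\,ds-\kappa.$$

For small fixed $\eta$, $\iint_{|z|\le\eta}f(s)K_n=\int_BT_nf+O(\delta/\eta^2)\to1$. With (A.5), this yields

$$\liminf\int k_nf\ge\kappa+\frac\kappa2\int(d-\operatorname{tr}A)f.\tag{A.7}$$

By (A.3), weak lower semicontinuity and homogeneity,

$$\|Lf\|^2+\frac{\tau\kappa}2\int f\int(d-\operatorname{tr}A)f\le\|\Delta f\|^2\qquad(0\le f\in C_c^\infty).\tag{A.8}$$

*Step 3: $A=I$.* Applying (A.8) to $g+\operatorname{Re}f_t$ and $g+\operatorname{Im}f_t$ gives $\|Lf_t\|\le t^2\|g\|+O(t)$. By (A.6), $A\le I$ a.e., so both terms on the left of (A.8) are non-negative.

Now take $f=f_0(\cdot/m)$, where $0\le f_0\in C_c^\infty$ equals one on the unit ball. Then

$$m^d\int_{|x|\le m}(d-\operatorname{tr}A)\le Cm^{d-4}.$$

Letting $m\to\infty$ gives $A=I$ a.e. Thus (A.7) is the required variance bound, and $\|Lf\|\le\|\Delta f\|$ for $f\ge0$. It remains to prove that $P=L-\Delta$ vanishes.

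*Step 4: signed test functions.* Let $\zeta_m(x)=\zeta_0(\log|x|/\log m)$, where $\zeta_0$ is smooth and non-increasing, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. Since $d\le4$, we have $\|\Delta\zeta_m\|\to0$, and hence $\|L\zeta_m\|\to0$.

For real $f\in C_c^\infty$, the function $f+\|f\|_\infty\zeta_m$ is non-negative for large $m$. Therefore $\|Lf\|\le\|\Delta f\|$ for all real, and so all complex, test functions. Also, $L_n\zeta\le L_n\zeta_m$ on $B$ for large $m$, which gives $c\le0$.

*Step 5: a differential inequality.* By Step 4, $2\operatorname{Re}\langle\Delta f,Pf\rangle+\|Pf\|^2\le0$. Hence $2\operatorname{Re}\langle\Delta f+G,Pf\rangle\le\|G\|^2$ for every $G\in L^2$. Take $f=f_t$ and

$$G=\{it(\gamma-2\partial_eg)-\Delta g\}\exp(ite\cdot x),$$

with real $\gamma\in C_c^\infty(B)$. Then $\Delta f_t+G=(-t^2g+it\gamma)\exp(ite\cdot x)$. Using (A.4) and dividing by $t^2$, we find

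$$\begin{aligned}&2\iint(1-\cos tz_e)g(x)g(s)N(x,ds)\,dx-2\langle g,Pg\rangle\\&\quad+2\int\gamma\Big[\beta_eg+\int\Big\{\frac{\sin tz_e}tg(s)-z_eg(x)\Big\}N(x,ds)\Big]dx\le\|\gamma-2\partial_eg\|^2+\frac{\|\Delta g\|^2}{t^2}.\end{aligned}\tag{A.9}$$

First set $\gamma=0$, average over $t\in[m,2m]$ and let $m\to\infty$. Fatou's lemma, with $e$ running over a basis, gives $\iint g(x)g(s)N(x,ds)\,dx<\infty$. Since $N$ has a finite second moment, $\Lambda(x)=N(x,\mathbb R^d)$ is locally integrable on $B$. We can therefore write

$$Pf=-u\cdot\nabla f-qf+\int f(s)N(\cdot,ds),\qquad u=\int zN(\cdot,ds)-\beta,\qquad q=\Lambda-c\ge\Lambda.\tag{A.10}$$

The operator $P$ determines $N$ on $B\times B$ off the diagonal, and hence determines $u$ and $q$. So $u$ and $q$ do not depend on $B$.

For almost every $e$, the measure $N(x,ds)\,dx$ does not charge $\{z_e=0\}$. For such $e$, average (A.9) again, now with general $\gamma$. The two integrals of $g(x)g(s)$ cancel in the limit, leaving

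$$2\int qg^2+\int u\cdot\nabla(g^2)-2\int\gamma u_eg\le\|\gamma-2\partial_eg\|^2.$$

By continuity this holds for every $e$. Put $\gamma=2\partial_eg-\gamma_1$ and take the supremum over $\gamma_1\in C_c^\infty(B)$. This shows that $u_eg\in L^2$ and

$$\int(u_e^2+2q)g^2+\int u\cdot\nabla(g^2)-2\int u_e\partial_e(g^2)\le0.$$

Any $0\le\phi\in C_c^\infty(B)$ is a limit of such squares: take $g=g_0(\phi+\varepsilon)^{1/2}$, with a cutoff $g_0$ equal to one on $\operatorname{supp}\phi$. Hence (A.1) holds on $\mathbb R^d$.

If $\tilde f$ is bona fide, then $\int_BT_nf\le\int f$ for $0\le f\in C_c^\infty(B)$. Thus $\int_BPf\le0$, and (A.10) gives $\operatorname{div}u\le q$.

In either case of the theorem, Lemma A.2 gives $u=0$ and $q=0$. Then $\Lambda=0$, so $P=0$. $\square$

**Proof of Theorem 3** Note that $\nu_j\le-5/4$ is equivalent to $\theta_j\le1/2$. For admissibility, it suffices to construct a family as in Lemma A.3.

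*Part (i).* In the coordinates $y_j=2\sqrt{x_j}$, we have $\mathcal L=\sum_{j,k}R_{jk}\partial_{y_j}\partial_{y_k}$. This operator annihilates $H(y)=(\iota'y)(y'R^{-1}y)^{-d/2}$ away from the origin. Take $\omega_s(x)=H(y+s)$, $s\in O^\circ$.

Then (a) holds, and (b) holds because $\omega_s$ is smooth in $y$ up to the boundary. Since $H$ is homogeneous of degree $1-d$, we have $\mathcal L(\chi_T\omega_s)=O(T^{-(d+1)/2})$, with support in $[0,T]^d$. This gives (c).

A relation as in (d) yields $v\cdot\nabla H+cH=0$ on an open set, where $v_j=u_jx_j^{-1/2}$. By analyticity it holds on $\mathbb R^d\setminus\{0\}$. The two terms have different degrees of homogeneity, so $c=0$ and $v\cdot\nabla H=0$. Since $H$ tends to zero at infinity, $v=0$.

*Part (ii), admissibility.* Suppose that $\rho=0$ and, say, $\theta_1\le1/2$. The functions

$$U_j(t,x)=\begin{cases}x^{1-\theta_j}t^{\theta_j-2}e^{-x/t},&\theta_j\le1/2,\\t^{-\theta_j}e^{-x/t},&\theta_j>1/2,\end{cases}$$

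solve $\partial_tU_j=x\partial_x^2U_j+\theta_j\partial_xU_j$. Following the extension formula of Stinga and Torrea (2010), put, for $s_2,\dots,s_d>0$,

$$\omega_s(x)=\int_0^\infty U_1(t,x_1)W(t)\,dt,\qquad W(t)=\prod_{j\ge2}U_j(t+s_j,x_j).$$

Applying $\mathcal L$ to the integrand gives its $t$-derivative, and the integrand vanishes at both ends. So (a) holds.

For $\theta_j\le1/2$ and $i=0,1,2$,

$$x^i|\partial_x^iU_j(t,x)|\le Cx^{1/2}t^{-3/2}e^{-x/(2t)}.\tag{A.11}$$

Also, $\int_0^\infty U_1\,dt=\Gamma(1-\theta_1)$ does not depend on $x_1$. On bounded sets, uniformly in $t\ge0$, $W$ and $\partial_tW$ are bounded, and $\partial_j^iW=O(x_j^{1/2-i})$ for $j\ge2$, $i=1,2$. This gives (b), except for the derivatives in $x_1$. For those,

$$|\partial_1^i\omega_s|=\Big|\int_0^\infty\partial_1^iU_1\,\{W(t)-W(0)\}\,dt\Big|\le Cx_1^{1/2-i}\int_0^\infty t^{-3/2}\min(t,1)\,dt.$$

For (c), note that $|\mathcal L(\chi_T\omega_s)|\le CT^{-1}(\omega_s+\sum_jx_j|\partial_j\omega_s|)$ on $[0,T]^d$. For $j\ge2$, the $L^2(0,\infty)$ norms of $U_j(t+s_j,\cdot)$ and $x\partial_xU_j(t+s_j,\cdot)$ are bounded in $t$. By (A.11), the $L^2(0,T)$ norms of $U_1(t,\cdot)$ and $x\partial_xU_1(t,\cdot)$ are at most $C\min(t^{-1/2},Tt^{-3/2})$. Minkowski's inequality gives $\|\mathcal L(\chi_T\omega_s)\|=O(T^{-1/2})$.

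For (d), we use the standard Laplace transform of the Bessel function,

$$U_j(t,x)=\int_0^\infty e^{-\lambda t}B_j(\lambda,x)\,d\lambda,\qquad B_j(\lambda,x)=\lambda^{\mu_j/2}x^{(1-\theta_j)/2}J_{\mu_j}(2\sqrt{\lambda x}),$$

where $\mu_j=1-\theta_j$ if $\theta_j\le1/2$, and $\mu_j=\theta_j-1$ otherwise. It shows that $s\mapsto\omega_s(x)$ is the Laplace transform, in $(\lambda_2,\dots,\lambda_d)$, of

$$\hat U(\lambda_2+\dots+\lambda_d,x_1)\prod_{j\ge2}B_j(\lambda_j,x_j),\qquad\hat U(l,x_1)=\int_0^\infty e^{-lt}U_1(t,x_1)\,dt>0.$$

If $u\cdot\nabla+c$ annihilates every $\omega_s$ at $x$, uniqueness of Laplace transforms shows that it annihilates each of these products at $x$.

For $j\ge2$, choose the $\lambda$'s so that only the factor $B_j$ vanishes at $x$. The positive zeros of $J_{\mu_j}$ are simple, so $u_j=0$. It follows that $c+u_1\partial_1\log\hat U(l,x_1)=0$ for all $l>0$. But

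$$\partial_1\log\hat U(l,x_1)=\frac{1-\theta_1}{x_1}-\frac{\int t^{-1}e^{-lt}U_1\,dt}{\int e^{-lt}U_1\,dt}\to-\infty\qquad(l\to\infty).$$

Hence $u_1=c=0$.

*Part (ii), inadmissibility.* Let $P=u\cdot\nabla+c$ be given by Lemma A.4. By approximating slowly enough, choose $u_b\in C_c^\infty(O^\circ;\mathbb R^d)$ with $\|u_b\|_{C^1}\le b^{-1/4}$ and $u_b\to u$ in $L^2$ on bounded sets. Put $c_b=\min(c,b^{-1/4})$ and $\Psi(x)=x+bu_b(x)/4$. For small $b$, $\Psi$ is a diffeomorphism of $O$ with Jacobian $1+o(1)$ uniformly. Define the non-negative linear estimator

$$\tilde f(x)=\{1+bc_b(x)/4\}\,\hat f_{b,0,\nu}(\Psi(x)).$$

Its integrated variance is that of $\hat f_{b,0,\nu}$ times $1+o(1)$. For $f\in\mathcal F_+$, we have $f\circ\Psi-f=(b/4)u_b\cdot\nabla f+O(b^{3/2})$, with support in a fixed bounded set. Composition with $\Psi$ converges strongly to the identity on $L^2$. So (2) gives $(2/b)Bias[\tilde f]\to(\mathcal L+P/2)f$ in $L^2$.

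Thus $\tilde f\in\mathcal G$, and by (A.2),

$$\tilde{\mathcal R}(f)-\mathcal R(f)=\langle\mathcal Lf,Pf\rangle+\tfrac14\|Pf\|^2\le-\tfrac14\|Pf\|^2<0.\qquad\square$$
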